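# Junction Trees Are Optimal on Every Graph: Convex Programs for Robust Conditional Probabilities and Marginal Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise marginals imply guaranteed bounds on conditional probabilities, and on a tree the best such bound is the value of a small linear program. On a graph $G$ with cycles and $q$ states per variable, the junction tree gives a program of size about $q^{\mathrm{tw}(G)+1}$. We show that this is optimal for every fixed graph, without any complexity assumption. A linear program that gives even a minimally informative bound must have size $\Omega(q^{\mathrm{tw}(G)+1})$. A semidefinite program must have size $\Omega((q/\log q)^{\mathrm{tw}(G)+1})$. The same bounds hold for descriptions of the marginal polytope.

For linear programs we prove more. For every graph and every choice of supports for the marginals, we determine the extension complexity of the marginal polytope up to a factor depending only on the graph. It is the size of the smallest union of junction trees that covers the allowed assignments. Second order cones, exponential cones and other convex constraints, all of bounded dimension, save at most a constant factor.

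## 1 Introduction

Low order marginals are among the few things one can reliably estimate about a high dimensional distribution. Wald and Globerson [1] showed how to turn them into guaranteed lower bounds on the probability of a label given the features. When the marginals lie on the edges of a tree, the best possible bound is given by a compact linear program (LP), and sometimes by a closed form. For graphs with cycles they suggested tree based approximations.

An exact program for the cyclic case comes from the junction tree theorem [2]. Its size grows like $q^{\mathrm{tw}(G)+1}$, where $\mathrm{tw}$ denotes treewidth. Much work on variational inference seeks cheaper programs, using cycle inequalities, semidefinite constraints or auxiliary variables. This raises a basic question. Is there any graph on which some convex program does the work of the junction tree at a smaller cost?

A small example shows what is at stake. Take three binary features on a triangle. Class 1 has probability $\gamma$ and always produces $000$. Class 0 is uniform on the six nonconstant strings. Every string has at least one agreeing pair, and $000$ has three. The marginals of class 0 say that the expected number of agreeing pairs is one, so they prove that class 0 never produces $000$. The best guaranteed bound on $p(1\mid000)$ is therefore $1$. Any spanning tree gives only $\gamma/(\gamma+(1-\gamma)/6)$, which vanishes as $\gamma\to0$.

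We prove that avoiding such failures costs as much as the junction tree, up to a constant factor for LPs and a polylogarithmic factor for semidefinite programs (SDPs). This holds on every graph with a cycle. We also treat sparse marginals, such as those estimated from a sample. There, several junction trees used together can beat any single one, and we show that no LP for the marginal polytope can do substantially better than that.

## 2 Problem Setup

Fix a graph $G=(V,E)$ with $n$ vertices, none of them isolated. A *tree decomposition* is a tree whose nodes carry subsets of $V$, called bags. Each edge must lie in a bag, and the bags containing a given vertex must form a subtree. We write
$$w=\mathrm{tw}(G)+1$$
for the least possible size of a largest bag.

Variables take values in $[q]$. A function is *pairwise* if it has the form $\sum_{uv\in E}f_{uv}(x_u,x_v)$. Let $\phi(x)$ be the vector of edge marginals of the point mass at $x$. Given allowed pairs $R_e\subseteq[q]^2$ for each edge, the *support* and its *marginal polytope* are
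$$\Omega=\{x\in[q]^V:\ x_e\in R_e\text{ for all }e\in E\},\qquad \mathcal M(\Omega)=\mathrm{conv}\{\phi(x):x\in\Omega\}.$$
We identify pairwise functions of $x$ with affine functions of $\phi(x)$.

A *formulation* of a convex set expresses it as an affine image of the solution set of a system of constraints on a vector $y$. Variables and linear equations are free of charge. We consider three kinds.

- A *linear* formulation of size $r$ has $r$ linear inequalities.
- An *$m$-block* formulation of size $r$ has $r$ constraints $A_\ell(y)\in K_\ell$, where $A_\ell$ is affine and $K_\ell\subseteq\mathbb R^m$ is an arbitrary convex set. This includes linear formulations. With $m=3$ it includes exponential cone programs.
- A *semidefinite* formulation of size $r$ requires an $r\times r$ symmetric matrix, affine in $y$, to be positive semidefinite (PSD).

Implied constants depend only on $G$ and $m$, unless stated otherwise.

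### 2.1 Relaxations of the Robust Conditionals Problem

We use the multiclass setting of [1] with a binary label. We know the marginals $\mu_{uv}(x_u,x_v,c)$ for $uv\in E$ and $c\in\{0,1\}$. Let $\mathcal P(\mu)$ be the set of distributions with these marginals, and call $\mu$ *realizable* if this set is nonempty. For an observation $x^*$, the robust conditional probability is
$$\mathrm{RC}(\mu)=\inf\{p(1\mid x^*):\ p\in\mathcal P(\mu),\ p(x^*)>0\}.$$

Let $Q_0$ be the polytope of all triples $(\mu(p),\,p(x^*,1),\,p(x^*,0))$. A *relaxation* is any convex set $Q\supseteq Q_0$, which may depend on $x^*$. It gives the valid lower bound
$$\mathrm{RC}_Q(\mu)=\inf\Big\{\frac{s}{s+t}:\ (\mu,s,t)\in Q,\ s,t\ge0,\ s+t>0\Big\}.$$
We call $Q$ *informative* if, for some $\delta>0$, every realizable $\mu$ with $\mathrm{RC}(\mu)=1$ has $\mathrm{RC}_Q(\mu)\ge\delta$. This is a weak requirement. The number $\delta$ may depend on $q$, and nothing is asked of $Q$ on other marginals.

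## 3 Related Work

Bounding probabilities from marginals goes back to Boole and is NP-hard in general [3]. Yannakakis [4] reduced the size of LPs to a question about matrix factorizations, and this was extended to other cones in [5, 6]. For binary variables, Aboulker et al. [7] proved that the marginal polytope needs LPs of size $2^{\Omega(\mathrm{tw}(G))}$ in proper minor closed classes, and conjectured this for all graphs. Faenza, Muñoz and Pokutta [8] constructed particular polytopes on which treewidth bounds are nearly tight. We fix an arbitrary graph and let the alphabet grow. In this regime Marx [9] proved a time lower bound with exponent $\Omega(w/\log w)$. It assumes the Exponential Time Hypothesis, which has recently been reported false (see [10]).

The closest methods are those of Chan, Lee, Raghavendra and Steurer [11] and Lee, Raghavendra and Steurer [12]. We take from them the use of pattern matrices, and the approximation of high entropy densities by functions of few coordinates. Combined with known Sherali–Adams gaps [13], their technique gives the LP bound for $\mathcal M([q]^V)$ up to logarithmic factors. For SDPs it loses a constant factor in the exponent. What we add is the exact SDP exponent, the exact order for LPs on every support, and the extension to informative relaxations. Recent papers prove exponential SDP bounds when the number of Boolean variables grows [14, 15]. Our Lemma 4.4 belongs to that line of work and is proved here from scratch. Its entropy step is the one used for quantum random access codes [16].

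Using several tree decompositions at once is an established idea [17, 18, 19], and our upper bounds are an instance of it. Matching lower bounds are known for monotone circuits [20, 21]. Lemma 4.5 is a probabilistic counterpart of the tree projection theorem for local consistency [22], in the spirit of Vorob'ev's theorem [23]. Its proof follows the idea of finite acyclic covers [24] and uses a theorem of Herwig and Lascar [25]. Lemma 4.6 places a hypermetric inequality [26] on a bramble [27]. It was inspired by Grigoriev's knapsack bound [28] and by the periodic test functions of Aharonov and Regev [29].

## 4 The Size of Formulations on Cyclic Graphs

Our first result determines the exponent for every graph.

**Theorem 4.1.** *Fix $G$ and $m$, and let $q\to\infty$.*

*(a) Both $\mathcal M([q]^V)$ and $Q_0$ have linear formulations of size $O(q^w)$.*

*(b) Every $m$-block formulation of $\mathcal M([q]^V)$ has size $\Omega(q^w)$. Every semidefinite formulation has size $\Omega((q/\log q)^w)$.*

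*(c) If $G$ has a cycle, the bounds in (b) hold for every informative relaxation.*

For general supports we need a replacement for $q^w$. Given a set $W$ of partial assignments and a full assignment $a$, let
$$\mathcal K_a(W)=\{S\subseteq V:\ a_S\in W\}.$$
We call $W$ a *junction cover* of $\Omega$ if, for every $a\in\Omega$, the family $\mathcal K_a(W)$ contains all bags of some tree decomposition. The decomposition may depend on $a$. Let $\tau(\Omega)$ be the least size of a junction cover.

**Theorem 4.2.** *For every $G$ and $m$ there are $c,C>0$ such that the following holds for every $q$ and every nonempty support $\Omega$. The polytope $\mathcal M(\Omega)$ has a linear formulation of size at most $C\tau(\Omega)$, and every $m$-block formulation of it has size at least $c\,\tau(\Omega)-1$.*

Both lower bounds have two steps. We first show that a small formulation gives local proofs of nonnegativity for all pairwise functions over a fixed alphabet. We then construct functions that have no such proofs. All proofs are in the appendix.

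### 4.1 From Formulations to Local Certificates

Let $\Sigma$ be a finite alphabet. We use two closed convex cones of functions on $\Sigma^V$.

- For a family $\mathcal K$ of subsets of $V$, the cone $\mathcal J(\mathcal K)$ consists of sums of nonnegative functions, each depending only on the variables in one member of $\mathcal K$.
- The cone $\mathcal S_d$ consists of sums of squares $\sum_i g_i^2$, where each $g_i$ is a sum of functions of at most $d$ variables.

If all members of $\mathcal K$ have size at most $d$, then $\mathcal J(\mathcal K)\subseteq\mathcal S_d$. Distances are measured by $\|f\|_1=\mathbb E|f|$ under the uniform distribution.

A tuple of tables $T=(T_v:[q]\to\Sigma)_{v\in V}$ maps an assignment $a$ to $T(a)=(T_v(a_v))_v$. If $f$ is nonnegative and pairwise on $\Sigma^V$, then so is $f\circ T$ on $[q]^V$. The *pattern matrix* of $f$ on $\Omega$ has a row for each $T$, a column for each $a\in\Omega$, and entries $f(T(a))$. A formulation of $\mathcal M(\Omega)$ yields a factorization of this matrix, and the next two lemmas extract certificates from it.

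**Lemma 4.3.** *Let $f:\Sigma^V\to[0,1]$ and $\eta>0$. Suppose the pattern matrix of $f$ on $\Omega$ is a sum of $r$ nonnegative matrices of rank at most $m$. Then there is a set $W$ of at most $C(n,m,\eta)\,r$ partial assignments, closed under restriction, such that $f$ is within distance $\eta$ of $\mathcal J(\mathcal K_a(W))$ for every $a\in\Omega$.*

**Lemma 4.4.** *Let $f:\Sigma^V\to[0,1]$, let $q\ge\max(2,|\Sigma|)$, and assume $\lambda:=q/((4n+1)\ln q)\ge1$. Suppose that $f(T(a))=\mathrm{Tr}(A(T)B(a))$ for all $T$ and all $a\in[q]^V$, with PSD matrices of order $r\le q^n$. Then*
$$\mathrm{dist}(f,\mathcal S_{w-1})\le \frac1q+2\sqrt{3^n\,r\,\lambda^{-w}}.$$

### 4.2 Functions Without Local Certificates

The junction tree theorem implies that every nonnegative pairwise function lies in $\mathcal J(\mathcal K)$ when $\mathcal K$ contains the bags of a tree decomposition. The converse also holds.

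**Lemma 4.5.** *Let $\mathcal K$ be closed under taking subsets, and suppose no tree decomposition of $G$ has all its bags in $\mathcal K$. Then, over some finite alphabet, there is a nonnegative pairwise function outside $\mathcal J(\mathcal K)$.*

A square in $\mathcal S_d$ contains terms in $2d$ variables, so one might expect $d\approx w/2$ to suffice. In fact squares do not save a single variable.

**Lemma 4.6.** *Over some finite alphabet, there is a nonnegative pairwise function outside $\mathcal S_{w-1}$.*

## 5 Special Cases and Combinatorial Algorithms

### 5.1 Marginals Estimated from a Sample

Marginals computed from $N$ examples have $|R_e|\le N$. The construction behind Theorem 4.2 then gives an exact program for the robust conditional probability, of size $O(\tau(\Omega))$. The two simplest cyclic cases are as follows.

**Corollary 5.1.** *If $G$ is complete and $|\Omega|\ge2$, the smallest linear formulation of $\mathcal M(\Omega)$ has size $\Theta(|\Omega|)$. If $G$ is a 4-cycle, its size in the worst case over supports with $|R_e|\le N$ is $\Theta(N^{3/2})$.*

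### 5.2 Trees and Maximum Flow

On a chain, maximizing the probability of a product event $U$ is a maximum flow problem whose capacities are the marginals. Wald and Globerson conjectured that this connection extends beyond chains. In that literal form it fails on a tree with seven vertices.

**Proposition 5.2.** *Let $\mathcal T$ be a set of $N\ge1$ triples. Let $b_l(i)\in[0,1]$ be given for each value $i$ occurring in position $l\in\{1,2,3\}$. On the tree with three legs of length two, there are realizable marginals $\mu$ and a product event $U$ with*
$$N\max_{p\in\mathcal P(\mu)}p(U)=\max\Big\{\sum_{t\in\mathcal T}y_t:\ y\ge0,\ \sum_{t:\,t_l=i}y_t\le b_l(i)\text{ for all }l,i\Big\}.$$
*If all $b_l(i)$ equal $1$, all marginals are multiples of $1/N$.*

Take $\mathcal T=\{100,010,001\}$ and $b\equiv1$. The marginals are multiples of $1/3$, and so is any maximum flow with these capacities. But the maximum probability is $1/2$. More generally, systems of this shape with all constraints tight represent all rational polytopes, up to scaling [30]. An exact combinatorial algorithm for trees would thus have to handle general linear programming.

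## 6 Discussion

On every fixed graph, the junction tree has the best exponent available to linear or semidefinite programming. For LPs, splitting the assignments among several junction trees is the only source of more than constant savings.

The results have limits. They concern programs into which the marginals enter affinely, and they do not bound the running time of arbitrary algorithms. The constants depend on $G$, and we have not tried to control them. In particular, we do not settle the conjecture of [7] for binary variables.

We also do not know whether the logarithms in the SDP bound are needed, or whether Theorem 4.2 holds for SDPs up to logarithmic factors.

# Proofs

We start with the standard passage from formulations to factorizations [4, 5, 6].

**Factorization Lemma.** *Let $P$ have a formulation of size $r$. Take finitely many points $\nu_a\in P$ and affine functions $F_T$ that are nonnegative on $P$. In the $m$-block case, the matrix $(F_T(\nu_a))$ is a sum of $r+1$ nonnegative matrices of rank at most $m+1$. In the semidefinite case, $F_T(\nu_a)=\mathrm{Tr}(A(T)B(a))$ for PSD matrices of order at most $r+1$.*

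*Proof.* Choose a feasible $y_a$ above each $\nu_a$, and regard $F_T$ as a function of $y$.

In the $m$-block case, shrink $K_\ell$ to the polytope $\mathrm{conv}\{A_\ell(y_a)\}_a$. Farkas' lemma gives $F_T(y)=c_T+\sum_\ell h_{T,\ell}(A_\ell(y))$, where $c_T\ge0$ and each $h_{T,\ell}$ is affine and nonnegative on that polytope. Evaluate at the points $y_a$.

In the semidefinite case, write the constraint as $Z(y)\succeq0$. Restrict $y$ to the affine hull of the $y_a$, and restrict $Z(y)$ to the range of $\sum_aZ(y_a)$. The average of the $y_a$ is now strictly feasible. Strong duality gives $F_T(y)=c_T+\mathrm{Tr}(A_TZ(y))$ with $c_T\ge0$ and $A_T\succeq0$. One more diagonal entry absorbs $c_T$. ∎

## A Proof of Lemma 4.3

View a uniformly random $T$ as a vector of independent coordinates indexed by $V\times[q]$. Identify a partial assignment $a_S$ with the set of coordinates $\{(v,a_v):v\in S\}$. For a function $\rho$ of $T$ and a set $I$ of coordinates, write $\rho_I=\mathbb E[\rho\mid T_I]$. The parameters $\varepsilon,\delta>0$ are chosen at the end.

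**One density.** Let $0\le\rho\le2^t$ and $\mathbb E\rho=1$. Put $D(J)=\mathbb E[\rho_J\ln\rho_J]\in[0,t]$. Start with $J=\emptyset$. As long as some $I$ with $|I|\le n$ has $D(J\cup I)>D(J)+\varepsilon$, add $I$ to $J$. The process stops with $|J|\le nt/\varepsilon$.

At that point, for all $|I|\le n$, the relative entropy of $\rho_{J\cup I}$ with respect to $\rho_J$ is at most $\varepsilon$. Pinsker's inequality, followed by conditioning on $T_I$, gives
$$\|\rho_I-\rho_{I\cap J}\|_1\le\sqrt{2\varepsilon}.$$
Conditional expectation contracts the norm, so for every $J'\supseteq J$,
$$\|\rho_I-\rho_{I\cap J'}\|_1\le2\sqrt{2\varepsilon}.\tag{1}$$

**All columns.** Write the pattern matrix as $\sum_{\ell=1}^rM_\ell$, and set $\omega_\ell(a)=\mathbb E_TM_\ell(T,a)$. Then $\sum_\ell\omega_\ell(a)=\mathbb Ef\le1$. Ignore the pairs $(\ell,a)$ of weight zero. Say that $(\ell,a)$ has *level* $t\ge1$ if $2^{-t}<\omega_\ell(a)\le2^{1-t}$. Since $M_\ell\le1$, the density $\rho^{\ell,a}=M_\ell(\cdot,a)/\omega_\ell(a)$ is then at most $2^t$.

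For fixed $\ell$ and $t$, these densities span a space of dimension at most $m$. Among them choose a basis of largest determinant in absolute value. By Cramer's rule, each of the densities is a combination of the basis with coefficients in $[-1,1]$. Let $J_{\ell,t}$ be the union of the sets $J$ built for the basis elements, so that $|J_{\ell,t}|\le mnt/\varepsilon$.

For $(\ell,a)$ of level $t$, put $S_\ell(a)=\{v:(v,a_v)\in J_{\ell,t}\}$. We have
$$f(z)=\sum_\ell\omega_\ell(a)\,\mathbb E[\rho^{\ell,a}\mid T(a)=z].$$
In the $\ell$th term, condition only on the variables in $S_\ell(a)$. The term becomes a nonnegative function of $z_{S_\ell(a)}$ with mean $\omega_\ell(a)$. By (1), the total change has norm at most $2m\sqrt{2\varepsilon}$.

**The set $W$.** Define the load of a partial assignment $b$ by
$$L(b)=\sum_{\ell,t}2^{1-t}\,\mathbf 1[b\subseteq J_{\ell,t}],$$
and let $W=\{b:L(b)\ge\delta\}$. This set is closed under restriction, and
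$$|W|\le\frac1\delta\sum_bL(b)\le\frac r\delta\sum_{t\ge1}2^{1-t}\Big(1+\frac{mnt}{\varepsilon}\Big)^n.$$
The series converges.

For a given $a$, discard the terms with $a_{S_\ell(a)}\notin W$. Their total mean is at most $\sum_{S:\,a_S\notin W}L(a_S)\le2^n\delta$. What remains lies in $\mathcal J(\mathcal K_a(W))$. Choose $\varepsilon$ and $\delta$ so that $2m\sqrt{2\varepsilon}+2^n\delta\le\eta$. ∎

## B Proof of Lemma 4.4

### B.1 Matrix Entropy

Matrix norms in this section are Frobenius norms. For a random PSD matrix $\sigma$ with mean $\bar\sigma$, let
$$\mathrm{Ent}(\sigma)=\mathbb E\,\mathrm{Tr}(\sigma\ln\sigma)-\mathrm{Tr}(\bar\sigma\ln\bar\sigma).$$
Suppose $\sigma$ is a function of independent variables $Z_1,\dots,Z_q$, and put $\sigma^b=\mathbb E[\sigma\mid Z_b]$. We claim that
$$\sum_{b=1}^q\mathbb E\big\|\sqrt{\sigma^b}-\sqrt{\bar\sigma}\big\|^2\le\sum_{b=1}^q\mathrm{Ent}(\sigma^b)\le\mathrm{Ent}(\sigma).\tag{2}$$

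For scalars, $y\ln(y/z)-y+z\ge(\sqrt y-\sqrt z)^2$. Apply this to each pair of eigenvalues of $\sigma^b$ and $\bar\sigma$, weighted by the squared inner product of their eigenvectors. Summing and taking expectations gives the first inequality.

For the second, let $\sigma^{\le b}=\mathbb E[\sigma\mid Z_1,\dots,Z_b]$ and $D(Y\|Z)=\mathrm{Tr}\,Y(\ln Y-\ln Z)$. Telescoping gives $\mathrm{Ent}(\sigma)=\sum_b\mathbb E\,D(\sigma^{\le b}\|\sigma^{\le b-1})$. The function $D$ is jointly convex [31]. Averaging out $Z_1,\dots,Z_{b-1}$ therefore shows that the $b$th term is at least $\mathbb E\,D(\sigma^b\|\bar\sigma)=\mathrm{Ent}(\sigma^b)$.

Finally, suppose $\sigma$ has order $d$ and $\mathrm{Tr}\,\sigma\le U$ always. Applying $x\ln(1/x)\le x\ln d+1/d$ to the eigenvalues of $\bar\sigma$ gives
$$\mathrm{Ent}(\sigma)\le\ln(Ud)\,\mathrm{Tr}\,\bar\sigma+1.\tag{3}$$

### B.2 Building a Square Root One Vertex at a Time

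Restrict to the range of $\mathbb EA$ and change basis so that $\mathbb EA=I$. Then $\mathrm{Tr}B(a)=\mathbb Ef\le1$, so $B(a)\preceq I$.

Let $A'(T)=A(T)$ if $\mathrm{Tr}A(T)\le rq$, and $A'(T)=0$ otherwise. The second case has probability at most $1/q$. Hence
$$f_a(z):=\mathbb E[\mathrm{Tr}(A'(T)B(a))\mid T(a)=z]\qquad\text{satisfies}\qquad\|f-f_a\|_1\le1/q.$$

Number the vertices $1,\dots,n$. Let $\chi_0=1,\chi_1,\dots,\chi_{|\Sigma|-1}$ be a real orthonormal basis of the functions on $\Sigma$. For a tuple $\alpha$ of indices, put $\chi_\alpha(z)=\prod_v\chi_{\alpha_v}(z_v)$, and let $|\alpha|$ count the nonzero entries.

For $i=0,\dots,n$ we construct a PSD matrix $\sigma_i$ that depends on $a_{\le i}$ and $T_{>i}$. Its blocks are indexed by pairs of tuples of length $i$, and it satisfies
$$\mathbb E\big[A'\mid T_v(a_v)=z_v\text{ for }v\le i,\ T_{>i}\big]=\sum_{\alpha,\beta}\lambda^{-(|\alpha|+|\beta|)/2}\chi_\alpha(z)\chi_\beta(z)\,(\sigma_i)_{\alpha\beta},\tag{4}$$
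$$\mathrm{Tr}\,\sigma_i\le\lambda^irq,\qquad\mathbb E\,\mathrm{Tr}\,\sigma_i\le3^ir.\tag{5}$$
The last expectation is over uniform $a_{\le i}$ and $T_{>i}$. Start with $\sigma_0=A'$.

For the inductive step, fix $a_{\le i}$ and $T_{>i+1}$. View $\sigma=\sigma_i$ as a function of the $q$ entries of $T_{i+1}$. For $a_{i+1}=b$, expand
$$\sqrt{\mathbb E[\sigma\mid T_{i+1}(b)=z]}=\sum_c\chi_c(z)V_c.$$
Put $\tilde V_0=V_0$ and $\tilde V_c=\sqrt\lambda\,V_c$ for $c\ne0$. Let $\sigma_{i+1}$ be the block matrix $(\tilde V_c\tilde V_{c'}^{\mathsf T})_{c,c'}$. It is PSD, and squaring the expansion gives (4) for $i+1$.

By Parseval's identity, $\sum_c\|V_c\|^2=\mathrm{Tr}\,\bar\sigma$. This gives the first bound in (5). The quantity $\sum_{c\ne0}\|V_c\|^2$ is the variance of $\sqrt{\sigma^b}$, so it is at most $\mathbb E\|\sqrt{\sigma^b}-\sqrt{\bar\sigma}\|^2$. In (3) we may take $Ud\le\lambda^irq\cdot r|\Sigma|^i\le q^{4n+1}$. By (2), (3) and the choice of $\lambda$,
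$$\mathbb E_b\,\mathrm{Tr}\,\sigma_{i+1}\le\mathrm{Tr}\,\bar\sigma+\frac\lambda q\,\mathrm{Ent}(\sigma)\le2\,\mathrm{Tr}\,\bar\sigma+1.$$
This gives the second bound in (5).

Now choose $a$ with $\mathrm{Tr}\,\sigma_n\le3^nr$, and factor $(\sigma_n)_{\alpha\beta}=Y_\alpha Y_\beta^{\mathsf T}$. Define
$$g(z)=\sum_\alpha\lambda^{-|\alpha|/2}\chi_\alpha(z)\,B(a)^{1/2}Y_\alpha.$$
By (4), $\|g(z)\|^2=f_a(z)$. Let $g_0$ be the part of this sum with $|\alpha|<w$. Then $\|g_0\|^2\in\mathcal S_{w-1}$. Orthogonality and $B(a)\preceq I$ give
$$\mathbb E\|g-g_0\|^2\le3^nr\lambda^{-w},\qquad\mathbb E\|g_0\|^2\le\mathbb E\|g\|^2\le1.$$
By Cauchy–Schwarz, $\mathbb E\big|\|g\|^2-\|g_0\|^2\big|\le2\sqrt{3^nr\lambda^{-w}}$. ∎

## C Proof of Lemma 4.5

If some edge $e$ is not in $\mathcal K$, take $f(z)=\prod_{v\in e}z_v$ on $\{0,1\}^V$. This is not even in the linear span of $\mathcal J(\mathcal K)$. So assume $E\subseteq\mathcal K$.

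Consider relational structures with one relation $R_e$ for each edge. A *solution* in such a structure is a tuple $(z_v)_{v\in V}$ of its elements with $z_e\in R_e$ for all $e$. Equivalently, it is a homomorphism from one fixed finite structure. We use the following result.

**Theorem (Herwig and Lascar [25, Theorem 3.2]).** *Fix a finite relational language and a finite set $\mathcal F$ of finite structures. Let $\mathbf M$ be a possibly infinite structure that admits no homomorphism from a member of $\mathcal F$. Let $\mathbf A$ be a finite substructure, with a set of partial automorphisms of $\mathbf A$ that extend to automorphisms of $\mathbf M$. Then they also extend to automorphisms of some finite structure $\mathbf B\supseteq\mathbf A$ that admits no homomorphism from a member of $\mathcal F$.*

**An infinite structure with no solution.** Below, $S$ and $S'$ range over nonempty members of $\mathcal K$. Let $\Gamma$ be the free group with a generator $g_{S,S'}$ for each pair $S'\subsetneq S$. Form a graph on the nodes $(\gamma,S)$, $\gamma\in\Gamma$, by joining $(\gamma,S)$ to $(\gamma g_{S,S'},S')$. A cycle would spell a nonempty reduced word equal to the identity. So this graph is a forest.

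The elements of $\mathbf M$ are the classes $[\gamma,S,v]$ of triples with $v\in S$, under the equivalence generated by
$$(\gamma,S,v)\sim(\gamma g_{S,S'},S',v)\qquad(v\in S').$$
The relation $R_e$ consists of the tuples $([\gamma,S,v])_{v\in e}$ with $e\subseteq S$. Left multiplication by $\Gamma$ acts by automorphisms. Each element of $\mathbf M$ occupies a connected set of nodes of the forest.

Suppose $z$ were a solution. For each edge $e$, pick a node that witnesses $z_e\in R_e$. For each $v$, let $F_v$ be the smallest subtree containing the nodes picked for the edges at $v$. The element $z_v$ occupies all of $F_v$, so $v\in S$ at every node $(\gamma,S)$ of $F_v$.

Give each node of the finite forest $\bigcup_vF_v$ the bag of those $v$ whose subtree contains it, and join the components arbitrarily. This is a tree decomposition with all bags in $\mathcal K$, a contradiction.

**A finite structure with consistent local distributions.** Let $\mathbf A$ be the substructure induced on the elements $[1,S,v]$. For $v\in S'$, the automorphism $g_{S,S'}$ maps $[1,S',v]$ to $[1,S,v]$. By the theorem, there is a finite $\mathbf B\supseteq\mathbf A$ with no solution, in which each of these partial maps extends to an automorphism.

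Let $\Sigma$ be the universe of $\mathbf B$, and let $\pi$ be a uniformly random automorphism of $\mathbf B$. Let $\nu_S$ be the law of $(\pi[1,S,v])_{v\in S}$. Composing $\pi$ with a fixed automorphism preserves its law. Hence $\nu_{S'}$ is the marginal of $\nu_S$ whenever $S'\subseteq S$. Also, $\nu_e$ is supported on $R_e$.

Define a linear functional $\tilde{\mathbb E}$ on the span of $\mathcal J(\mathcal K)$ as follows. It sends $1$ to $1$, and it sends each basis function $\chi_\alpha$ with support $S\in\mathcal K$ to its mean under $\nu_S$. By consistency, $\tilde{\mathbb E}$ agrees with $\nu_S$ on all functions of $z_S$. So it is nonnegative on $\mathcal J(\mathcal K)$.

The pairwise function $f(z)=\sum_e\mathbf 1[z_e\notin R_e]-1$ is nonnegative, since $\mathbf B$ has no solution. But $\tilde{\mathbb E}f=-1$. ∎

## D Proof of Lemma 4.6

We first treat complete graphs.

**Lemma D.1.** *For every $k\ge2$ there are a finite alphabet $\Sigma_0$ and a nonnegative function $f_0=\sum_{i<l}f_{il}(x_i,x_l)$ on $\Sigma_0^k$ that is not in $\mathcal S_{k-1}$.*

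The function will be $F(x_1+\dots+x_k)$, where $F$ is a quadratic that is nonnegative on a lattice.

### D.1 A Signed Measure on a Lattice

**Lemma D.2.** *For every $k$ there are a lattice $\Lambda\subset\mathbb R^j$, a quadratic polynomial $F\ge0$ on $\Lambda$, and a function $\psi:\Lambda\to\mathbb R$ that decays faster than any power, with the following properties. Write $\tilde{\mathbb E}h=\sum_{s\in\Lambda}\psi(s)h(s)$. Then $\tilde{\mathbb E}F<0$, while $\tilde{\mathbb E}|p|^2\ge0$ for every*
$$p(s)=\sum_{l=1}^k\ell_l(s)\,e^{\mathrm i\xi_l\cdot s},\tag{6}$$
*where the $\ell_l$ are complex affine functions and $\xi_l\in\mathbb R^j$.*

*Proof.* Let $N=3k$. Normalize the autocorrelation of a smooth radial bump on $\mathbb R^N$. This gives a positive definite function $\kappa_0(|\theta|)$ on $\mathbb R^N$, with $\kappa_0(0)=1$ and $\kappa_0=0$ on $[1,\infty)$. The profile $\kappa_0$ is smooth and even, so $\kappa_0(|\theta|)$ is smooth in every dimension. Any $N$ points of a Euclidean space embed isometrically in $\mathbb R^N$. Hence the matrix $(\kappa_0(|\theta_a-\theta_b|))_{a,b\le N}$ is PSD in every dimension. Put $c_N=-\kappa_0''(0)$.

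The Minkowski–Hlawka theorem [32] says that, for $j\ge2$, any origin centered ball of volume less than one in $\mathbb R^j$ avoids the nonzero points of some lattice of covolume one. A ball of volume one has radius $\Theta(\sqrt j)$. So there is a lattice $\Lambda$ of covolume one for which
$$\Lambda^*=\{u:\ u\cdot s\in2\pi\mathbb Z\text{ for all }s\in\Lambda\}$$
has minimum distance $\Delta\ge c\sqrt j$, with $c>0$ absolute. Comparing volumes, and decreasing $c$ if needed, some point $t$ has distance $R\ge c\sqrt j$ from $\Lambda$. Put
$$F(s)=|s-t|^2-R^2.$$

Let $\rho=\Delta/(2N)$ and $\kappa(\theta)=\kappa_0(|\theta|/\rho)$. The function
$$\Psi(\xi)=\sum_{u\in\Lambda^*}\kappa(\xi+u)\,e^{\mathrm i(\xi+u)\cdot t}$$
is smooth and $\Lambda^*$-periodic, and $\Psi(-\xi)=\overline{\Psi(\xi)}$. Thus $\Psi(\xi)=\sum_{s\in\Lambda}\psi(s)e^{\mathrm i\xi\cdot s}$ with real, rapidly decaying coefficients. This defines $\psi$.

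Near $\xi=0$ we have $\tilde{\mathbb E}e^{\mathrm i\xi\cdot(s-t)}=\kappa(\xi)$. Taking the value and the Laplacian at zero gives
$$\tilde{\mathbb E}F=\frac{c_Nj}{\rho^2}-R^2\le\frac{4N^2c_N}{c^2}-c^2j.$$
Fix $j$ large enough that this is negative.

Next take any $N$ frequencies $\xi_a$. Join two of them if their distance modulo $\Lambda^*$ is less than $\rho$. Between different components, $\Psi(\xi_a-\xi_b)=0$. Within a component, choose representatives along a spanning tree, so that all pairwise distances are below $N\rho=\Delta/2$. Then
$$\Psi(\xi_a-\xi_b)=e^{\mathrm i\xi_a\cdot t}\,\kappa(\xi_a-\xi_b)\,e^{-\mathrm i\xi_b\cdot t}.$$
So the matrix $(\Psi(\xi_a-\xi_b))$ is block diagonal with PSD blocks. This says that $\tilde{\mathbb E}|p|^2\ge0$ for every linear combination $p$ of $N$ exponentials.

For real $\alpha$, the function $(e^{\mathrm i\varepsilon\alpha\cdot s}-1)/(\mathrm i\varepsilon)$ tends to $\alpha\cdot s$ as $\varepsilon\to0$, and its modulus is at most $|\alpha\cdot s|$. Apply this to the real and imaginary linear parts of each $\ell_l$. Each term of (6) becomes a limit of combinations of three exponentials. Dominated convergence completes the proof. ∎

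### D.2 Proof of Lemma D.1

Take $\Lambda,F,\psi$ from Lemma D.2, and let $f_0(x)=F(x_1+\dots+x_k)$ on $\Lambda^k$. It is nonnegative, and it is pairwise because $F$ is quadratic. Suppose that its restriction to $\Sigma_0^k$ lies in $\mathcal S_{k-1}$ for every finite $\Sigma_0\subset\Lambda$ containing $0$. We will deduce $\tilde{\mathbb E}F\ge0$, a contradiction. Constants $C$ below do not depend on $x$, $s$ or $L$.

**Passing to the whole lattice.** Let $x^I$ denote $x$ with the coordinates in $I$ set to zero. On each $\Sigma_0^k$ we have a vector valued function $g$ with
$$\|g(x)\|^2=f_0(x),\qquad\sum_{I\subseteq[k]}(-1)^{|I|}g(x^I)=0.\tag{7}$$
The second identity holds because $g$ is a sum of functions that each omit a variable.

Both identities are closed conditions on the Gram kernel $\langle g(x),g(x')\rangle$, whose entries are bounded by $\sqrt{f_0(x)f_0(x')}$. Let $\Sigma_0$ increase to $\Lambda$ and pass to a pointwise convergent subsequence of kernels. We obtain a function $g$ from $\Lambda^k$ to a Hilbert space that satisfies (7).

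Group the terms with $I\ne\emptyset$ by the least element of $I$. This gives $g=\sum_{l=1}^kg_l$, where $g_l$ does not depend on $x_l$ and $\|g_l(x)\|\le C(1+|x|)$.

**Restricting to hyperplanes.** Let $H=\{y\in\Lambda^k:\sum_ly_l=0\}$, a lattice of rank $D=j(k-1)$. For $s\in\Lambda$, write $se_l$ for the tuple with $s$ in position $l$ and zeros elsewhere. Put $d_l(s)=se_1-se_l\in H$. For $y\in H$,
$$g(y+se_1)=\sum_lg_l(y+d_l(s)),\qquad\|g(y+se_1)\|^2=F(s).\tag{8}$$

Fix a nonzero smooth compactly supported real function $\beta$ on the span of $H$. For large $L$, let $\beta_L(y)$ be $\beta(y/L)$ scaled so that $\sum_{y\in H}\beta_L(y)^2=1$. The scaling factor has order $L^{-D/2}$. Taylor expansion at $y'=y+d_l(s)$ gives
$$\beta_L(y)=\beta_L(y')-d_l(s)\cdot\nabla\beta_L(y')+\mathrm{err},\qquad|\mathrm{err}|\le C|s|^2L^{-2-D/2}.$$
The error vanishes unless $y$ or $y'$ lies in the support of $\beta_L$. This leaves $O(L^D)$ values of $y$, and at each of them $\|g_l(y')\|\le C(L+|s|)$. So $y\mapsto\mathrm{err}\cdot g_l(y')$ has $\ell^2(H)$ norm at most $C(1+|s|)^3/L$.

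Multiply the first identity in (8) by $\beta_L(y)$ and drop these errors. Since $d_l(s)$ is linear in $s=(s_1,\dots,s_j)$, the result has the form
$$P_s(y)=\sum_{l=1}^k\Big(u_{l,0}(y+d_l(s))+\sum_{a=1}^js_a\,u_{l,a}(y+d_l(s))\Big),$$
where the $u_{l,a}$ are finitely supported vector valued functions on $H$ that do not depend on $s$. Before the errors were dropped, the $\ell^2$ norm was exactly $\sqrt{F(s)}$. Therefore
$$\big|\,\|P_s\|_{\ell^2}^2-F(s)\big|\le C(1+|s|)^6/L.\tag{9}$$

**Fourier transform.** Take the Fourier transform of $P_s$ over $H$. At a character $\chi$, translation by $d_l(s)$ becomes multiplication by $\chi(d_l(s))$. This is a character of $\Lambda$, so it equals $e^{\mathrm i\xi_l\cdot s}$ for some real $\xi_l$. Thus each coordinate of $\widehat{P_s}(\chi)$, as a function of $s$, has the form (6).

Parseval's identity and Lemma D.2 now give $\sum_s\psi(s)\|P_s\|_{\ell^2}^2\ge0$. The exchange of sum and integral is justified by (9) and the decay of $\psi$. Letting $L\to\infty$ in (9) gives $\tilde{\mathbb E}F\ge0$. ∎

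### D.3 From Complete Graphs to All Graphs

By the theorem of Seymour and Thomas [27], there are connected sets $B_1,\dots,B_k\subseteq V$ with two properties. Any two of them intersect or are joined by an edge, and no set of fewer than $w$ vertices meets all of them. Since $w\ge2$, we have $k\ge2$.

Take $f_0$ and $\Sigma_0\ni0$ from Lemma D.1, and let $\Sigma=\Sigma_0^k$. Vertex $v$ holds a tuple $(z_{v,i})_{i\le k}$. For $i<l$, choose $u_{il}\in B_i$ and $v_{il}\in B_l$ that are equal or adjacent. Define
$$f(z)=\sum_{i<l}f_{il}(z_{u_{il},i},\,z_{v_{il},l})+K\sum_i\ \sum_{uv\in E,\ u,v\in B_i}\mathbf 1[z_{u,i}\ne z_{v,i}].$$
This function is pairwise. If the penalty vanishes, then $z_{v,i}$ is constant on each $B_i$, and $f(z)$ is a value of $f_0$. So $f\ge0$ for large $K$.

Substitute $z_{v,i}=x_i$ for $v\in B_i$, and $z_{v,i}=0$ otherwise. Then $f$ becomes $f_0$. Any $w-1$ vertices miss some $B_i$, so a function of those vertices becomes a function that omits $x_i$. Thus $f\in\mathcal S_{w-1}$ would imply $f_0\in\mathcal S_{k-1}$, which is false. ∎

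## E Proof of Theorem 4.2

**Upper bound.** Let $W$ be a junction cover. By contracting nested bags, it suffices to use decompositions with at most $n$ bags, all distinct. Their number depends only on $G$.

For such a decomposition $\mathcal D$, let $\Omega_{\mathcal D}$ be the set of $a\in\Omega$ whose restrictions to all its bags lie in $W$. These sets cover $\Omega$. Introduce a nonnegative variable for each $\mathcal D$, each of its bags $S$, and each distinct restriction $a_S$ with $a\in\Omega_{\mathcal D}$. Require adjacent bags to have the same marginal on their intersection. Require the total masses of the decompositions to sum to one.

By the junction tree theorem [2], the variables of $\mathcal D$ are the bag marginals of a nonnegative measure on assignments. Each edge lies in a bag, so this measure is supported on $\Omega$. Conversely, every distribution on $\Omega$ splits into such measures. Summing their edge marginals gives a formulation of $\mathcal M(\Omega)$ with $O(|W|)$ inequalities.

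To obtain robust conditional probabilities, make a copy of each $\Omega_{\mathcal D}$ for each label, and split it according to the set $\{v:a_v=x^*_v\}$. This multiplies the size by at most $2^{n+1}$. The probability $p(x^*,c)$ is the total mass of the pieces with label $c$ for which this set is $V$.

**Lower bound.** There are finitely many families $\mathcal K$ that satisfy the hypothesis of Lemma 4.5. For each, take the function $f_{\mathcal K}$ it provides, scaled to lie in $[0,1]$. The cones $\mathcal J(\mathcal K)$ are closed. So there is $\eta>0$, depending only on $G$, with $\mathrm{dist}(f_{\mathcal K},\mathcal J(\mathcal K))>\eta$ for all of them.

Suppose $\mathcal M(\Omega)$ has an $m$-block formulation of size $r$. Apply the Factorization Lemma to the functions $f_{\mathcal K}\circ T$ and the points $\phi(a)$, and then apply Lemma 4.3. This gives sets $W_{\mathcal K}$ of size $O(r+1)$. Let $W$ be their union.

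If $W$ is not a junction cover, then for some $a\in\Omega$ the family $\mathcal K=\mathcal K_a(W)$ satisfies the hypothesis of Lemma 4.5. But $f_{\mathcal K}$ is within $\eta$ of $\mathcal J(\mathcal K_a(W_{\mathc… 

More precisely, it is within $\eta$ of $\mathcal J(\mathcal K_a(W_{\mathcal K}))\subseteq\mathcal J(\mathcal K)$, a contradiction. Hence $\tau(\Omega)\le|W|=O(r+1)$. ∎

## F Proof of Theorem 4.1

Part (a) follows from the upper bound in Section E, using all assignments to the bags of one optimal decomposition.

For the rest, consider the pointed polyhedral cone of nonnegative pairwise functions on $\Sigma^V$, with $\Sigma$ from Lemma 4.6. Some extreme ray of this cone lies outside $\mathcal S_{w-1}$. Let $f:\Sigma^V\to[0,1]$ span it, and fix $0<\eta<\mathrm{dist}(f,\mathcal S_{w-1})$.

**Part (b).** For an $m$-block formulation of size $r$, Lemma 4.3 gives a set $W$ of size $O(r+1)$. For each $a$, the family $\mathcal K_a(W)$ must contain a set of size at least $w$. Otherwise $\mathcal J(\mathcal K_a(W))\subseteq\mathcal S_{w-1}$. A partial assignment of that size agrees with at most a fraction $q^{-w}$ of all $a$. So $|W|\ge q^w$.

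For a semidefinite formulation we may assume $r+1\le q^n$. Lemma 4.4 gives $\eta\le1/q+2\sqrt{3^n(r+1)\lambda^{-w}}$, and so $r=\Omega(\lambda^w)$.

Both arguments used only a factorization of the pattern matrix of $f$.

**Part (c).** Now $w\ge3$. Pick $z^*$ with $f(z^*)>0$, and put $q'=q-|\Sigma|$. Relabel the alphabet of each vertex as $\Sigma\sqcup[q']$, in such a way that $x^*=z^*$. Extend each table $T_v:[q']\to\Sigma$ by the identity on $\Sigma$. Then $F=f\circ T$ satisfies $F(x^*)>0$.

*Step 1: every pairwise function $g$ that vanishes on the zeros of $F$ is a multiple of $F$.* This is a facet lifting argument, as in [33].

First, $f$ is not supported on a set of the form $\{z_v=b\}$. Suppose it were. Subtracting the value of $f$ at some other $z_v=b'$ shows that, on this set, $f=\sum_{u\sim v}h_u(z_u)$. We may shift the $h_u$ by constants so that each is nonnegative. Then $f=\sum_{u\sim v}\mathbf 1[z_v=b]\,h_u(z_u)$ lies in $\mathcal S_2\subseteq\mathcal S_{w-1}$, a contradiction.

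Call $\iota=(\iota_v)$ a *section* if $T_v\circ\iota_v$ is the identity on $\Sigma$ for every $v$. The function $g\circ\iota$ is pairwise and vanishes on the zeros of $f$. Since $f$ is extreme, $g\circ\iota=c_\iota f$ for a scalar $c_\iota$.

If two sections differ only in the value $\iota_v(b)$, evaluate at a point $z$ with $z_v\ne b$ and $f(z)>0$. This shows that their scalars agree. Any two sections are connected by such changes, and every assignment lies in the image of a section. This proves Step 1.

*Step 2: an informative relaxation implies the inequality $F\ge0$.* Let $Q$ be informative, and write $\mathcal M=\mathcal M([q]^V)$. Write marginals as $(\mu^1,\mu^0)$ according to the label, and set
$$P=\{\nu\in\mathrm{aff}\,\mathcal M:\ ((0,\nu),0,t)\in Q\text{ for some }t\ge0\}.$$
Then $P\supseteq\mathcal M$. A formulation of $Q$ of size $r$ gives a formulation of $P$ of size $r+1$.

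Suppose $F(\nu)<0$ for some $\nu\in P$. The point $\phi(x^*)$ lies in $P$ with $t=1$. Mixing the two gives a point $\nu_1\in P$ with $F(\nu_1)=0$ and a positive $t$.

Let $\nu_0$ be the average of $\phi(x)$ over the zeros of $F$. By Step 1, these points affinely span $\{F=0\}\cap\mathrm{aff}\,\mathcal M$. Hence $\nu_2=(1-\varepsilon)\nu_0+\varepsilon\nu_1$ lies in $\mathcal M$ for small $\varepsilon>0$. It satisfies $F(\nu_2)=0$, and $((0,\nu_2),0,t_2)\in Q$ for some $t_2>0$.

For $0<\gamma<1$, consider the realizable marginals
$$\mu=\big(\gamma\,\phi(x^*),\ (1-\gamma)\,\nu_2\big).$$
Every $p\in\mathcal P(\mu)$ has $p(x^*,1)=\gamma$. It also has $p(x^*,0)=0$, because $F$ is nonnegative, is positive at $x^*$, and has mean zero in class 0. So $\mathrm{RC}(\mu)=1$. On the other hand, convexity gives $(\mu,\gamma,(1-\gamma)t_2)\in Q$. Therefore
$$\mathrm{RC}_Q(\mu)\le\frac{\gamma}{\gamma+(1-\gamma)t_2},$$
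which tends to $0$ as $\gamma\to0$. This contradicts informativeness.

So all the functions $f\circ T$ are nonnegative on $P$. The Factorization Lemma, applied to the points $\phi(a)$ with $a\in[q']^V$, factors the pattern matrix of $f$ on $[q']^V$. The argument of part (b) now applies with $q'=q-O(1)$. ∎

## G Proofs for Section 5

**Corollary 5.1.** Every tree decomposition of a complete graph has $V$ as a bag. So $\tau(\Omega)=|\Omega|$, and Theorem 4.2 applies.

For the 4-cycle, call a value of a vertex *heavy* if it occurs in more than $\sqrt N$ allowed pairs on an incident edge. There are $O(\sqrt N)$ heavy values.

If $a_v$ is heavy, use the decomposition into two triples that both contain $v$. Each restriction is determined by a heavy value and one allowed pair. If no value of $a$ is heavy, use either decomposition into two triples. Each restriction is then a path of two allowed pairs through a value that is not heavy.

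Both cases use $O(N^{3/2})$ partial assignments, so $\tau(\Omega)=O(N^{3/2})$. The lower bound is Theorem 4.1(b) with $q=\lfloor\sqrt N\rfloor$ and $w=3$. ∎

**Proposition 5.2.** Let the center variable be uniform on $\mathcal T$. Let the middle variable of leg $l$ equal the $l$th coordinate of the center. Let the leaf of leg $l$ be binary, and give probability $b_l(i)/N$ to the event that the middle variable is $i$ and the leaf is $1$. Let $U$ be the event that all three leaves equal $1$.

For any $p\in\mathcal P(\mu)$, the numbers $y_t=N\,p(U,\ \text{center}=t)$ are feasible for the LP.

Conversely, let $y$ be feasible. Then $y_t\le1$. Out of the mass $1/N$ of the center value $t$, assign $y_t/N$ to the outcome in which all leaves are $1$.

Now fix $l$ and $i$, and put $Y=\sum_{t:\,t_l=i}y_t$. The unassigned mass with middle value $i$ is at least $(1-Y)/N$. Leaf $l$ still has to equal $1$ on mass $(b_l(i)-Y)/N$, which is nonnegative and no larger. So the remaining mass can be completed independently on the three legs. This gives $p\in\mathcal P(\mu)$ with $N\,p(U)\ge\sum_ty_t$. ∎
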